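# The fastest mixing rate compatible with a multivariate density of a stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be the joint density of $d\ge2$ consecutive values of some stationary strongly mixing process. The fastest mixing rate among all stationary processes with this density is determined at all large lags, up to absolute constant factors in the lag and in the coefficient. A single process attains this rate, and it does so for absolute regularity as well as for strong mixing. No smoothness or symmetry of $f$ is assumed. The densities compatible with finite dependence, and those compatible with a given algebraic rate, are characterized.

*Keywords:* Multivariate probability density; Strong mixing; Absolute regularity; Finite dependence; Network flows

*AMS classification:* primary 60G10; secondary 62G07

## 1. Introduction

Convergence theorems for density estimators of time series make one assumption on the density and another on the dependence; see, for example, Hansen (2008). Masry (1997) estimated the joint density $f$ of $(X_1,\ldots,X_d)$ by wavelet methods. For $f$ in the Besov space $B_{spq}$, and under a bound on joint densities, he obtained the optimal uniform almost sure rate on compact sets when the strong mixing coefficient satisfies
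$$\alpha(n)=O(n^{-c}),\qquad c>(3.5+d)(1+d/s'),\qquad s'=s-d/p>0. \tag{1.1}$$
For $d\ge2$ the two assumptions cannot be chosen separately, because $f$ itself describes part of the dependence. This raises the question studied here: given $f$, how fast can a stationary process with this $d$-dimensional density mix?

Stationary extensions of a finite-dimensional law on a finite alphabet were studied by Pivato (2001) and Chazottes et al. (2012). Chandgotia and Thorat (2026) showed that, on suitable subshifts, invariant laws can be approximated weakly by finitely dependent ones. The closest quantitative work concerns lifts of Markov chains, which preserve the two-dimensional law and may mix faster (Diaconis et al., 2000). Chen et al. (1999) found the best mixing time of a lift of a finite chain, up to a constant, through a multicommodity flow problem. Apers et al. (2017) examined variants, and Ramanan and Smith (2018) gave lower bounds for continuous state spaces. These results concern the time needed to reach a fixed accuracy. Subgeometric rates of reversible Markov processes are related to isoperimetry through weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2023). Gao et al. (2026) used such inequalities to limit the gain from lifting a diffusion. We know of no determination of the best possible sequence of mixing coefficients.

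We define an explicit sequence $\kappa(n)$ from $f$ and show that it gives this best rate, whatever its order of decay. In particular, if $f$ is the density of any strongly mixing stationary process, then there is one stationary process $X^*$ with density $f$ such that
$$\beta_{X^*}(Cn)\le C\,\alpha_X(n),\qquad n\ge n_1(f),$$
for every stationary $X$ with density $f$. Here $\beta$ is the coefficient of absolute regularity and $C$ is an absolute constant.

Section 2 defines $\kappa$. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Consistent densities and cuts

Throughout, $d\ge2$, $E=\mathbb R^{d-1}$, and all sets are Borel. We assume that the probability density $f$ on $\mathbb R^d$ is *consistent*:
$$\int f(z,u)\,du=\int f(u,z)\,du\quad\text{for almost every } z\in E .$$
Let $\mathcal S(f)$ be the class of real stationary processes for which $(X_1,\ldots,X_d)$ has density $f$. For such a process set
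$$Z_t=(X_{t+1},\ldots,X_{t+d-1}).$$
The law $Q$ of $(Z_0,Z_1)$ depends only on $f$, and its two marginals are the same law $\pi$.

Conversely, if $Z$ is stationary and $(Z_0,Z_1)$ has law $Q$, then successive vectors overlap almost surely, and their first coordinates form a member of $\mathcal S(f)$. Taking $Z$ to be a Markov chain gives the *Markov extension* of $f$.

A *circulation* on a space $S$ is a finite measure $R$ on $S\times S$ whose two marginals equal the same measure $\pi_R$. Write $\|\cdot\|$ for total mass, and $P_R$ for the stationary Markov measure with two-dimensional marginal $R$. Recall that $P_R$ is ergodic if and only if every $A$ with $R(A\times A^c)=0$ is null or conull.

A *cut* is a sequence of sets $A_0,\ldots,A_n$. Its *value* is
$$v_R=\pi_R(A_0)-\sum_{t=0}^{n-1}R(A_t\times A_{t+1}^c). \tag{2.1}$$
By the union bound, this is a lower bound for the measure of the trajectories lying in $A_t$ at each time $t$. Since
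$$\pi_R(A_{t+1})-\pi_R(A_t)=R(A_t^c\times A_{t+1})-R(A_t\times A_{t+1}^c),$$
we have, for every $0\le j\le n$,
$$v_R=\pi_R(A_j)-\sum_{t<j}R(A_t^c\times A_{t+1})-\sum_{t\ge j}R(A_t\times A_{t+1}^c). \tag{2.2}$$
Define
$$\kappa(n)=\sup\{v_Q(A_0,\ldots,A_n):\ \pi(A_t)\le\tfrac12\text{ for all }t\}. \tag{2.3}$$
This sequence is nonnegative and nonincreasing.

A path $\gamma=(z_0,\ldots,z_\ell)$ has length $|\gamma|=\ell$. The *load* of a measure $\nu$ on paths is the measure on pairs
$$[\nu]=\int\sum_{t<|\gamma|}\delta_{(z_t,z_{t+1})}\,\nu(d\gamma).$$

## 3. Optimal mixing rates

Let $\alpha_X(n)$ be the supremum of $|P[AB]-P[A]P[B]|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge n)$. Let $\beta_X(n)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws. Then $\alpha_X\le\beta_X$. The process is *finitely dependent* if $\beta_X(n)=0$ for some $n$. We also use the weaker coefficient
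$$\alpha'_X(n)=\sup_{A,B}|P[Z_0\in A,Z_n\in B]-\pi(A)\pi(B)|.$$

**Lemma 1.** *For every $X\in\mathcal S(f)$ and $n\ge1$,*
$$\kappa(2n)\le2\alpha'_X(n),\qquad \kappa(2n+2d-4)\le2\alpha_X(n). \tag{3.1}$$

The converse requires irreducibility and aperiodicity.

**Condition 1.** There are no $r\ge1$ and sets $A_0,\ldots,A_r=A_0$ with $0<\pi(A_0)<1$ and $Q(A_t\times A_{t+1}^c)=0$ for all $t<r$.

This holds, for example, when $f>0$ almost everywhere.

**Theorem 1.** *Under Condition 1 there are $X^*\in\mathcal S(f)$ and $n_0(f)$ such that $\beta_{X^*}(n)\to0$ and*
$$\beta_{X^*}(1000n)\le4000\,\kappa(n),\qquad n\ge n_0(f). \tag{3.2}$$

The two bounds together answer our question.

**Theorem 2.** *For a consistent density $f$, the following are equivalent: $\mathcal S(f)$ contains a strongly mixing process; $\kappa(n)\to0$; Condition 1 holds. In this case there is $n_1(f)$ such that, with $C=8000$,*
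$$\beta_{X^*}(Cn)\le C\inf_{X\in\mathcal S(f)}\alpha_X(n),\qquad n\ge n_1(f). \tag{3.3}$$

**Corollary 1.** *For a consistent density $f$, the following are equivalent:*

(i) *$\mathcal S(f)$ contains a finitely dependent process.*

(ii) *It contains a process for which $Z_0$ and $Z_n$ are independent for at least one $n$.*

(iii) *$\kappa(n)=0$ for some $n$.*

**Corollary 2.** *Under Condition 1 the following are equivalent, for each $c>0$:*

(i) *Some $X\in\mathcal S(f)$ has $\alpha_X(n)=O(n^{-c})$.*

(ii) *Some $X\in\mathcal S(f)$ has $\beta_X(n)=O(n^{-c})$.*

(iii) *There is $\delta>0$ such that*
$$Q(A\times A^c)\ge\delta\,\pi(A)^{1+1/c}\quad\text{whenever }\pi(A)\le\tfrac12 . \tag{3.4}$$

**Remark 1.** The competitor in (3.3) may change with $n$, whereas $X^*$ does not. We have not optimized the constants. The threshold $n_1(f)$ is not quantified, so (3.3) gives no bound on mixing times at a fixed accuracy.

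**Remark 2.** The existence of a density cannot be dropped. The lazy random walk on the two-dimensional torus generated by $(x,y)\mapsto(x\pm y,y)$ and $(x,y)\mapsto(x,y\pm x)$ has a spectral gap (Gabber and Galil, 1981). It is therefore geometrically strongly mixing. Every process with the same two-dimensional law stays in the countable orbit of its initial point, so it has $\beta(n)=1$ for all $n$. A Borel isomorphism makes this example real-valued.

Smoothness of $f$ places no bound on the optimal rate. Let $b$ be a $C^\infty$ density supported in $(0,1)$, and put $b_i(x)=b(x-i)$. Let $w_0>w_1>\cdots>0$ have sum $1/8$, and put $T(n)=\sum_{i\ge n}w_i$. The density
$$f(x,y)=\tfrac34b_0(x)b_0(y)+\sum_{i\ge0}w_i\{b_i(x)b_{i+1}(y)+b_{i+1}(x)b_i(y)\} \tag{3.5}$$
has all its derivatives in $L_1\cap L_\infty$, so it belongs to every $B_{spq}$.

**Proposition 1.** *For the density (3.5):*

(i) *$\kappa(n)\ge T(n)$. Some $X\in\mathcal S(f)$ has $\beta_X(48n)=O(T(n))$ and all its $j$-dimensional densities bounded by $\|b\|_\infty^j$.*

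(ii) *If $w_i\propto(i+1)^{-1-c}$, then $T(n)\asymp n^{-c}$, while the Markov extension has $\alpha(n)\ge\mathrm{const.}\,n^{-c/2}$.*

(iii) *If $w_i\propto e^{-\sqrt i}$, then no member of $\mathcal S(f)$ is geometrically strongly mixing. Nevertheless, the supremum in (2.3) over constant cuts $A_t\equiv A$ decays geometrically.*

**Remark 3.** By Corollary 2, the only restrictions that (1.1) puts on a consistent density are Condition 1 and (3.4). The densities in part (ii) with $c\le5.5$ are excluded by (1.1) for every process and every $s$. For larger $c$, Masry's theorem applies to the process in part (i) once $s'$ is large enough. For general $f$ we do not claim that $X^*$ satisfies his separate bound on joint densities. Part (iii) shows that outside the algebraic range the moving sets in (2.3) cannot be replaced by fixed ones.

## 4. Derivations

**Proof of Lemma 1.** Take a cut $A_0,\ldots,A_{2n}$ with $\pi(A_t)\le1/2$. Each of the events
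$$\{Z_0\notin A_0,\ Z_n\in A_n\},\qquad\{Z_n\in A_n,\ Z_{2n}\notin A_{2n}\}$$
has probability at least $\pi(A_n)/2-\alpha'_X(n)$. By the union bound, their probabilities are at most the first and second sums in (2.2), respectively, with $j=n$. Thus $v_Q\le2\alpha'_X(n)$. Finally, $\alpha'_X(n+d-2)\le\alpha_X(n)$. □

Theorem 1 rests on three lemmas. The first provides a set on which the past can be forgotten. The second decomposes a circulation into excursions that are short at all scales at once. The third arranges such paths along the time axis.

For $j\ge d-1$, the pair $(Z_0,Z_j)$ of the Markov extension has a Lebesgue density, and hence a density $g_j$ with respect to $\pi\otimes\pi$. The next lemma is a form of the classical small set theorem (Orey, 1971); we include the argument.

**Lemma 2.** *Under Condition 1 there are $m\ge d-1$ and a set $H$ with $\pi(H)>0$ such that $g_m$ and $g_{m+1}$ are essentially bounded away from zero on $H\times H$.*

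**Proof.** The Markov extension is ergodic, by Condition 1 with $r=1$. Thus any set of positive measure is reached from any other with positive probability.

For small $\eta>0$, the set $\Gamma=\{g_{d-1}\ge\eta\}$ contains both $(x,y)$ and $(y,z)$ for a set of triples of positive $\pi^{\otimes3}$-measure. By martingale convergence there are dyadic cubes $I_1,I_2,I_3$ such that $\Gamma$ fills more than $3/4$ of each of $I_1\times I_2$ and $I_2\times I_3$, in $\pi\otimes\pi$-measure. Let $A\subset I_1$ and $B\subset I_3$ consist of the points whose corresponding sections fill more than $3/4$ of $I_2$. Both sets have positive measure, and $g_{2d-2}\ge\eta^2\pi(I_2)/2$ almost everywhere on $A\times B$.

Choose $j$ with $P[Z_0\in B,Z_j\in A]>0$. Then choose $H\subset A$ of positive measure on which $P[Z_0\in B\mid Z_j=z]$ is bounded away from zero. The set
$$J=\{i\ge d-1:\ \operatorname*{ess\,inf}_{H\times H}g_i>0\}$$
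contains $2d-2+j$ and is closed under addition. If $i\in J$ and $P[Z_0\in H,Z_t\in H]>0$, then $2i+t\in J$. Hence $r=\gcd J$ divides every such $t$.

For $i$ modulo $r$, let $A_i$ be the set of points from which $H$ is visited with positive probability at some time congruent to $-i$. These sets cover $E$ up to a null set. Their intersections are null, since a nonnull intersection could be reached from $H$ and would yield incongruent return times. It follows that $Q(A_i\times A_{i+1}^c)=0$ and $\pi(A_i)=1/r$. Condition 1 forces $r=1$, so $J$ contains all large integers. □

Adjoin an isolated point $o$ to $E$. An *excursion* is a path of positive length from $o$ to $o$ with no intermediate visit to $o$. For a circulation $R$ on $E\cup\{o\}$, put
$$k(n)=\sup\{v_R(A_0,\ldots,A_n):\ o\notin A_t\text{ for all }t\}.$$

**Lemma 3.** *If $k(n)\to0$, there is a measure $\nu$ on excursions with $[\nu]=R$ and*
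$$\int_{|\gamma|>25n}|\gamma|\,\nu(d\gamma)\le24\,k(n)\quad\text{for all }n\ge1. \tag{4.1}$$

The proof uses the time-expanded networks and augmenting paths of Ford and Fulkerson (1958). Flows that are optimal for all horizons go back to Gale (1959), but they need not be stationary. Our rerouting step is in the spirit of Pym (1969).

**Proof.** In the first two steps we replace $E$ by a finite set.

*Step 1: one scale.* Let $\nu$ be carried by excursions of length at most $n$, and suppose $U=R-[\nu]\ge0$. We construct $\nu^-\le\nu$, and a measure $\nu^+$ on excursions of length at most $5n$, such that
$$\|[\nu^-]\|\le\tfrac12\|U\|,\qquad U'=U+[\nu^-]-[\nu^+]\ge0,\qquad\|U'\|\le4k(n). \tag{4.2}$$

The measure $U$ is a circulation; call its marginal $u$. Consider the graph with vertices $(z,t)$, $-n\le t\le2n$, whose layer $t$ consists of the edges $(x,t)\to(y,t+1)$. Call the vertices $(o,t)$ *roots*. Let $\tilde U$ place a copy of $U$ on each of the layers $0,\ldots,2n-1$. Let $\tilde\nu$ consist of $2n$ copies of $\nu$, started at the times $-n,\ldots,n-1$. Then
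$$\tilde U+[\tilde\nu]=R\quad\text{on each of the layers }0,\ldots,n-1. \tag{4.3}$$
For $0\le\sigma\le\tilde\nu$, put $W_\sigma=\tilde U+[\sigma]$. Its net outflow at a nonroot $(z,t)$ is $u(z)$ if $t=0$, is $-u(z)$ if $t=2n$, and is zero otherwise.

Consider the pairs $(\sigma,F)$, with $0\le\sigma\le\tilde\nu$, that satisfy the following requirements:

- $0\le F\le W_\sigma$, and $F$ vanishes on edges leaving roots.
- The net outflow of $F$ at a nonroot $(z,t)$ is some $a(z)\in[0,u(z)]$ if $t=0$, and is zero otherwise.
- $\|\sigma\|\le\sum_za(z)$.

These pairs form a nonempty compact set. Choose one maximizing $\sum_za(z)$.

Let $B$ be the set of vertices reachable from $\{(z,0):z\ne o,\ a(z)<u(z)\}$ by moving forward on edges with $F<W_\sigma$ and backward on edges with $F>0$. It contains no root, since otherwise we could augment $F$ along a shortest route to a root.

Moreover, no excursion $\gamma$ with $\sigma(\gamma)<\tilde\nu(\gamma)$ visits $B$. Otherwise, increase $\sigma(\gamma)$ by a small $\varepsilon$, augment $F$ by $\varepsilon$ along a route to a vertex of $\gamma$, and continue along the rest of $\gamma$ using the new capacity. Both $\|\sigma\|$ and $\sum a(z)$ increase by $\varepsilon$, contradicting maximality.

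By (4.3), therefore, $W_\sigma=R$ on every edge of the layers $0,\ldots,n-1$ that starts in $B$. Edges leaving $B$ are saturated, and edges entering $B$ carry no flow. With $A_t=\{z:(z,t)\in B\}$, we obtain
$$\sum_{z\in A_0}a(z)\ge\sum_{t=0}^{n-1}R(A_t\times A_{t+1}^c).$$
Since $a=u$ at nonroots outside $A_0$, and $u\le\pi_R$, this gives
$$\sum_{z\ne o}\{u(z)-a(z)\}\le k(n). \tag{4.4}$$

The graph is acyclic. Decompose $F$ and $W_\sigma-F$ separately into weighted paths from sources to sinks, breaking paths at roots. For $z\ne o$, the paths starting at $(z,0)$ have total weight $u(z)$, as do those ending at $(z,2n)$. All other endpoints are roots. Every path of $F$ ends at a root, so by (4.4) the paths with neither endpoint a root have total weight $\theta\le k(n)$.

Discard these paths and erase the time labels. At each $z\ne o$, concatenate paths from $o$ to $z$ with paths from $z$ to $o$, as far as their weights allow. The two kinds have lengths at most $3n$ and $2n$, and the total unmatched weight of each kind is at most $\theta$. Discard the unmatched paths too. The total discarded load is at most $7n\theta$.

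Let $2n\nu^+$ consist of the concatenations and the paths that already joined two roots. Let $2n\nu^-$ be $\sigma$ with its time labels erased. Then $\nu^-\le\nu$ and $\|[\nu^-]\|\le\|\sigma\|/2\le\|U\|/2$. The discarded load is $2nU'$, which proves (4.2).

*Step 2: all scales.* Start with $\nu=0$. Before stage $j=0,1,\ldots$, all excursions have length at most $5^j$; let $u_j=\|R-[\nu]\|$ at that moment. If $u_j\le8k(5^j)$, do nothing. Otherwise apply Step 1 with $n=5^j$ and replace $\nu$ by $\nu-\nu^-+\nu^+$.

In both cases $u_{j+1}\le8k(5^j)$. When a change is made, $u_{j+1}\le u_j/2$ and
$$\|[\nu^+]\|\le\tfrac32u_j\le3(u_j-u_{j+1}).$$
The added and removed loads are thus summable, and $u_j\to0$. The measures converge to a limit $\nu$ with $[\nu]=R$.

Excursions longer than $5^j$ are created only at stages $j,j+1,\ldots$. For $j\ge1$ their load is therefore at most $3u_j\le24k(5^{j-1})$. Choosing $j$ with $n\le5^{j-1}<5n$ gives (4.1).

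*Step 3: continuous state space.* Partition $E$ into the dyadic cubes of side $2^{-i}$ in $[-i,i)^{d-1}$ and one remaining cell. A cut for the induced finite circulation defines a cut for $R$ with the same value. Apply Step 2 to that circulation, and replace each cell $A$ visited by an excursion with an independent draw from $\pi_R(\cdot\mid A)$.

The resulting measures $\nu_i$ satisfy (4.1). Their loads have marginals $\pi_R$ and agree with $R$ on products of cells, so $[\nu_i]\to R$ weakly. The fixed marginals and (4.1) make $\{\nu_i\}$ tight and $|\gamma|$ uniformly integrable. Any weak limit point therefore has load $R$ and satisfies (4.1). □

Independent concatenation of paths would give a renewal process, which is in general not finitely dependent even when the lengths are bounded. We use instead Corollary 6 of Holroyd and Liggett (2016). It states that a shift of finite type on $\mathbb Z$ supports a stationary finitely dependent process if the recurrence times of some allowed pattern have greatest common divisor one. In particular, for every integer $D\ge1$ there is a stationary finitely dependent random subset of $\mathbb Z$ all of whose gaps are $D$ or $D+1$.

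**Lemma 4.** *Let $\tau$ be a measure on paths of positive length in $E$, with $[\tau]=Q$. Let $\rho_\ell$ be the mass of the paths of length $\ell$, and put $G(n)=\sum_{\ell>n}\ell\rho_\ell$. Suppose that $\rho_a\rho_{a+1}>0$ for some $a$. Suppose also that, given the length, the two endpoints are independent with a common law $\lambda$ not depending on the length. Then some $X\in\mathcal S(f)$ satisfies*
$$\beta_X(12n)\le78\,G(n)\quad\text{for all large }n. \tag{4.5}$$

**Proof.** Note that $\sum\ell\rho_\ell=1$. We construct a stationary tiling of the line in which each $[s,s+\ell]$, $s\in\mathbb Z$, is a tile with probability $\rho_\ell$. Take a large integer $N\ge a+1$ and put $D=\lceil2N/\min(\rho_a,\rho_{a+1})\rceil$.

*Long tiles.* Independently for $s\in\mathbb Z$ and $\ell>N$, propose $[s,s+\ell]$ with probability $2\rho_\ell$. Call a proposal *free* if no other proposal at least as long lies within distance $D$ of it. A given proposal fails to be free with probability at most
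$$\sum_{j\ge\ell}(\ell+j+2D+1)\,2\rho_j\le2(3+2D/N)G(N).$$
Since $D/N$ is bounded, we can fix $N$ so that this is at most $1/2$. Thin the free proposals independently, with probabilities depending on their lengths, so that each $[s,s+\ell]$ is retained with unconditional probability exactly $\rho_\ell$. The retained intervals are the long tiles. They are more than $D$ apart and cover a proportion $G(N)$ of the line.

*Short tiles.* Take an independent, stationary, finitely dependent set of markers with gaps $D$ or $D+1$. Delete the markers at distance less than $D$ from a long tile. The remaining markers divide the uncovered part of the line into boxes with lengths between $D$ and $3D$.

For a box of length $h$, put $x_\ell=h\rho_\ell/(1-G(N))$ for $\ell\le N$. We need random nonnegative integers $n_\ell$ with
$$\sum_{\ell\le N}\ell n_\ell=h,\qquad \mathbb E n_\ell=x_\ell. \tag{4.6}$$
For the indices $\ell\ne a,a+1$ we use a standard rounding device (cf. Ageev and Sviridenko, 2004). The vector $(x_\ell)$ is the mean of a random vertex of the polytope
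$$\lfloor x_\ell\rfloor\le y_\ell\le\lfloor x_\ell\rfloor+1,\qquad\sum\ell y_\ell=\sum\ell x_\ell .$$
A vertex has at most one noninteger coordinate. Round that coordinate to a neighbouring integer, preserving its mean, to obtain these $n_\ell$.

The unused length $h'$ has mean $ax_a+(a+1)x_{a+1}$ and differs from it by at most $N$. Let $M$ be a mean-preserving rounding of $x_a+x_{a+1}$, and set
$$n_a=(a+1)M-h',\qquad n_{a+1}=h'-aM .$$
Then (4.6) holds. These two integers differ from their means by at most $N+a+1\le2N\le\min(x_a,x_{a+1})$, so they are nonnegative.

Fill each box with $n_\ell$ tiles of length $\ell$, in increasing order of length, using independent randomness. The boxes cover a proportion $1-G(N)$ of the line, so the short tiles also have the required intensities.

*Values.* Give the tile endpoints independent values with law $\lambda$. On each tile, independently draw a path from $\tau$ conditioned on its length and endpoint values. This defines a stationary process $Z$. Given the tiling, the path on a tile of length $\ell$ has law $\tau(\cdot\mid|\gamma|=\ell)$. Summing over the tiles that can contain $[0,1]$ shows that $(Z_0,Z_1)$ has law $[\tau]=Q$. Let $X\in\mathcal S(f)$ be the process of first coordinates.

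*Mixing.* Let $\xi_s$ collect the marker indicator at $s$, the potential endpoint value at $s$, and the randomness for proposals, boxes and tiles with left endpoint $s$. The sequence $\{\xi_s\}$ is finitely dependent. Let $n$ exceed both $3D$ and its range of dependence. Let $\Omega_n$ be the event that no proposal longer than $n$ meets $[-6n,6n]$. Then
$$P[\Omega_n^c]\le\sum_{\ell>n}(\ell+12n+1)\,2\rho_\ell\le26G(n).$$

On $\Omega_n$, every proposal meeting $[4n,\infty)$ lies in $[3n,\infty)$, and every proposal within distance $D$ of such a proposal lies in $[n,\infty)$. Hence $(\xi_s)_{s\ge n}$ determines the long tiles meeting $[4n,\infty)$. It then determines the surviving markers in $[5n,\infty)$ and the boxes meeting $[6n,\infty)$. Thus, on $\Omega_n$, the sequence $(Z_t)_{t\ge6n}$ equals a measurable function of $(\xi_s)_{s\ge n}$. In the same way, $(Z_t)_{t\le-6n}$ equals a function of $(\xi_s)_{s\le-n}$.

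These two functions are independent. Substituting them changes the joint law, and each marginal law, by at most $P[\Omega_n^c]$. Therefore $\beta_X(12n)\le3P[\Omega_n^c]$. □

**Proof of Theorem 1.** We first create an artificial atom, in the manner of Nummelin (1978). Take $H$ and $m$ from Lemma 2 and put $\lambda=\pi(\cdot\mid H)$. For $j=m,m+1$, let $\mu_j$ be the law of $(Z_0,\ldots,Z_j)$ under the Markov extension, reweighted by the bounded factor
$$\frac{1_{H\times H}(Z_0,Z_j)}{\pi(H)^2g_j(Z_0,Z_j)} .$$
Its endpoints have law $\lambda\otimes\lambda$. Thus $[\mu_j]$ is a circulation, and $[\mu_j]\le\mathrm{const.}\,Q$.

Put $L=\frac32[\mu_m]+\frac12[\mu_{m+1}]$ and choose $\varepsilon>0$ with $\varepsilon L\le Q/2$. Define the circulation
$$R=Q-\varepsilon L+\varepsilon(\lambda\otimes\delta_o+\delta_o\otimes\lambda).$$
Since $\pi_L\ge\lambda$, we have
$$R\ge Q/2,\qquad\pi/2\le\pi_R\le\pi\ \text{ on }E. \tag{4.7}$$

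Suppose $R(A\times A^c)=0$. Passing to the complement if necessary, assume $o\notin A$. Then $\lambda(A)=0$ and $Q(A\times A^c)=0$, so $\pi(A)=0$ by Condition 1. Hence $P_R$ is ergodic. The $P_R$-measure $e_n$ of avoiding $o$ at $n+1$ consecutive times therefore tends to zero, and $k(n)\le e_n$.

Fix $h$ with $e_h\le1/8$. We claim that
$$k(2n+2h)\le\kappa(n). \tag{4.8}$$
Take a cut $A_0,\ldots,A_{2n+2h}\subset E$ with $v_R>0$, and let $h\le j\le2n+h$. A trajectory that is in $A_j$ at time $j$ and visits $o$ during $[j,j+h]$ uses a transition counted in the second sum of (2.2). A visit during $[j-h,j]$ likewise gives a transition counted in the first. Consequently
$$0<v_R\le\pi_R(A_j)-2\{\pi_R(A_j)-\tfrac18\}.$$
Thus $\pi_R(A_j)<1/4$, and $\pi(A_j)<1/2$ by (4.7).

Now take $j=n+h$. Both $A_{j-n},\ldots,A_j$ and $A_j,\ldots,A_{j+n}$ are admissible in (2.3). By (2.2), each of
$$\sum_{t=j-n}^{j-1}Q(A_t^c\times A_{t+1}),\qquad\sum_{t=j}^{j+n-1}Q(A_t\times A_{t+1}^c)$$
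is at least $\pi(A_j)-\kappa(n)$. Applying (2.2) to $R$ and using (4.7) gives $v_R\le\kappa(n)$. This proves (4.8).

Let $\nu$ be given by Lemma 3. Its excursions $(o,z_1,\ldots,z_{\ell-1},o)$ have $\ell\ge2$, and each of $z_1$ and $z_{\ell-1}$ has distribution $\varepsilon\lambda$. Replace the first edge with a path from $\mu_m$ conditioned to end at $z_1$. Independently, choose $\mu_m$ or $\mu_{m+1}$ by a fair coin, and replace the last edge with a path from that law conditioned to start at $z_{\ell-1}$. Call the resulting measure $\tau$.

Its load is $(Q-\varepsilon L)+\varepsilon L=Q$. Given the excursion and the coin, the new endpoints have law $\lambda\otimes\lambda$. The coin ensures that two consecutive lengths have positive mass. Thus Lemma 4 applies.

Each length has increased by less than $2m$. For $n\ge2h+2m$, (4.1) and (4.8) give
$$G(76n)\le48\,k(3n)\le48\,\kappa(n).$$
The process $X^*$ of Lemma 4 therefore satisfies, for large $n$,
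$$\beta_{X^*}(912n)\le3744\,k(3n)\le3744\,\kappa(n). \tag{4.9}$$
This gives (3.2), and $\beta_{X^*}(n)\to0$ because $k(n)\to0$. □

**Proof of Theorem 2.** By Lemma 1, strong mixing implies $\kappa(n)\to0$. If Condition 1 fails, the sets appearing in it have equal measures, and their complements have the same property. We may thus assume $\pi(A_t)\le1/2$. Repeating these sets periodically gives $\kappa(n)\ge\pi(A_0)>0$ for all $n$. Hence $\kappa(n)\to0$ implies Condition 1, and Theorem 1 completes the equivalence.

For $n\ge2d$, Lemma 1 gives $\kappa(3n)\le2\alpha_X(n)$ for every $X\in\mathcal S(f)$. Now (3.3) follows from (3.2). □

**Proof of Corollary 1.** Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 1. Under (iii), Condition 1 holds by Theorem 2, and (3.2) gives (i). □

**Proof of Corollary 2.** Clearly (ii) implies (i). Under (i), Lemma 1 gives $\kappa(n)\le Kn^{-c}$ for some $K\ge1$. Constant cuts yield $\pi(A)-nQ(A\times A^c)\le Kn^{-c}$. Taking $n=\lceil(2K/\pi(A))^{1/c}\rceil$ proves (iii).

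Assume (iii), and let $R$ be as in the proof of Theorem 1. For some $\delta'>0$,
$$R(A\times A^c)\ge\delta'\pi_R(A)^{1+1/c}\quad\text{for all }A\subset E. \tag{4.10}$$
If $\pi(A)\le1/2$, this follows from (4.7). If $\lambda(A)\ge1/2$, use $R(A\times\{o\})\ge\varepsilon/2$. In the remaining case $\pi(H)/2\le\pi(E\setminus A)<1/2$, and we apply (3.4) to $E\setminus A$.

Take a cut $A_0,\ldots,A_n\subset E$ with value $v=v_R>0$, and put $a_t=\pi_R(A_t)\in[v,1]$. For $s<t$, let $g=\sum_{i=s}^{t-1}1_{A_i}$. Then
$$(g(x)-g(y))_+\le\sum_{i=s}^{t-1}1_{A_i}(x)1_{A_{i+1}^c}(y)+1_{A_t}(y).$$
By (2.2), the $R$-integral of the right side is at most $a_s+a_t$. The integral of the left side is $\sum_{j=0}^{t-s-1}R(\{g>j\}\times\{g\le j\})$. Hence (4.10) and Jensen's inequality give
$$\delta'(t-s)\,\bar a^{\,1+1/c}\le a_s+a_t,$$
where $\bar a$ is the average of $a_s,\ldots,a_{t-1}$.

Suppose $a_s,a_t\le2^{-i}$, and $a_j>2^{-i-1}$ for $s<j<t$. Then either $t-s=1$ or $\bar a\ge2^{-i-2}$. In both cases $t-s\le\mathrm{const.}\,2^{i/c}$.

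Choose $I$ with $2^{-I-1}<\min_ta_t\le2^{-I}$. For $0\le i\le I$, let $s_i$ and $t_i$ be the first and last times at which $a_t\le2^{-i}$. The preceding bound applies to successive members of
$$0=s_0\le\cdots\le s_I\le t_I\le\cdots\le t_0=n .$$
Summing gives $n\le\mathrm{const.}\,2^{I/c}\le\mathrm{const.}\,v^{-1/c}$. Thus $k(n)=O(n^{-c})$, and (4.9) proves (ii). □

**Proof of Proposition 1.** Note that $T(j)\le\pi[j+1,\infty)\le2T(j)\le1/4$.

(i) For $A_t=[n+1-t,\infty)$, every subtracted term in (2.1) vanishes. So $\kappa(n)\ge T(n)$.

Give the integer path $(0,0)$ weight $3/4$. For $h\ge1$, give $(0,1,\ldots,h,\ldots,1,0)$ weight $w_{h-1}-w_h$. Add independent variables of density $b$ to all entries. The resulting measure satisfies the assumptions of Lemma 4 with $a=1$, and
$$G(4n)=2\{2nw_{2n}+T(2n)\}\le4T(n).$$
In the process of Lemma 4, the fractional parts are independent with density $b$, given the integer parts. This gives the bound on joint densities.

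(ii) Let $g$ be $0$ up to $r$, be $1$ beyond $2r$, and be linear in between. Then $\operatorname{var}g(X_0)\asymp r^{-c}$ and $\mathbb E\{g(X_1)-g(X_0)\}^2=O(r^{-c-2})$. The Markov extension is reversible, and $1-x^n\le n(1-x)$ on $[-1,1]$. The spectral theorem gives
$$\alpha(n)\ge\operatorname{cov}\{g(X_0),g(X_n)\}\ge\operatorname{var}g(X_0)-\tfrac n2\,\mathbb E\{g(X_1)-g(X_0)\}^2 .$$
Take $r$ to be a large multiple of $\sqrt n$.

(iii) The first assertion follows from (i) and Lemma 1. Let $\pi(A)\le1/2$ and $a_i=\int_Ab_i$. Then $a_0\le2/3$, so
$$Q(A\times A^c)\ge\tfrac14a_0+\sum_jw_j(a_{j+1}-a_j)_+ .$$
Since $T(j)\le\mathrm{const.}\sqrt{j+1}\,w_j$, there is $K$ such that, for every $N\ge1$,
$$\pi(A)\le a_0+2\sum_{j<N}T(j)(a_{j+1}-a_j)_++2T(N)\le K\sqrt N\,Q(A\times A^c)+2T(N).$$
With $N=\lfloor(n/K)^2\rfloor$, a constant cut has value at most $2T(N)$, which decays geometrically in $n$. □
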